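# RUNGE-KUTTA NETWORKS OF ORDER p FOR QUADRATIC DIFFERENTIAL EQUATIONS NEED Θ(p log p) STAGES

Claude

*Autonomous unpublished manuscript*

# ABSTRACT

We determine how large a network must be in order to match $p$ derivatives of the solution of a polynomial differential equation. Our networks consist of stages that evaluate the right-hand side at linear combinations, with scalar weights, of earlier results. They include all explicit Runge-Kutta methods. For equations of any fixed degree $d\ge2$ and unrestricted dimension, the smallest number of stages is $\Theta(p\log p)$.

The main result is the lower bound. For each $p$ we give one quadratic system on which every such network of order $p$ has at least $(1/24-o(1))\,p\log_2p$ stages. The weights may be fitted to this system. They may also depend on the step size, provided that they stay bounded as it tends to zero. This proviso cannot be dropped. The upper bound is attained by Runge-Kutta methods derived from fast power series arithmetic.

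We also treat arbitrary adaptive and randomized algorithms that access the right-hand side only by evaluating it. They need $\Omega(K\log K)$ evaluations to find the $K$-th Taylor coefficient exactly for quadratic systems of dimension up to $K\log_2K$.

# 1. INTRODUCTION

If a process obeys a known differential equation, a forecasting network can be computed from the equation. In [Cozz95], Cozzio-Büeler does this by transforming the equation into polynomial form and matching a prescribed number of derivatives of its solution. Nonlinear equations require a polynomial preprocessing layer, which essentially computes Taylor coefficients. He identifies the growth of the networks with the number of derivatives as a practical limit of the method, and he observes that reducing the equation to the quadratic normal form of [Kern81] does not remove this growth.

This raises the question of how much growth is unavoidable. We measure the size of a network by the number of copies of the right-hand side that it contains, and we call each copy a *stage*. Linear equations need exactly $p$ stages for $p$ derivatives. For quadratic equations, the usual Taylor recurrences and extrapolation methods both need on the order of $p^2$ stages. We know of no published lower bound that grows faster than linearly.

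Let $s_d(p)$ be the smallest number of stages of a network with constant scalar weights that has order $p$ for all polynomial systems of degree at most $d$, in all dimensions. We prove, for $d\ge2$,

$$\Big(\frac1{24}-o(1)\Big)\,p\log_2p\;\le\;s_d(p)\;\le\;\frac{3d}{2}\,p\log_2p+10\,d\,p. \tag{1-1}$$

The same bounds hold for explicit Runge-Kutta methods. The lower bound assumes nothing about what the individual stages compute. Since it holds on a single system with a single initial value, training the weights on that system cannot circumvent it.

Chapter 2 defines the networks and explains the obstacles to a lower bound. Chapter 3 discusses earlier work. The upper bound is proved in chapter 4 and the lower bound in chapter 5. Chapter 6 applies the technique to arbitrary algorithms for Taylor coefficients, and chapter 7 contains our conclusions.

# 2. NETWORKS FOR POLYNOMIAL DIFFERENTIAL EQUATIONS

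## 2.1 Basic Architecture

Consider a system with polynomial right-hand side $f$, and the Taylor series of its solution:

$$x'(t)=f(x(t)),\qquad x(0)=x_0,\qquad x(t)=\sum_{k\ge0}c_kt^k. \tag{2-1}$$

A *network* with $s$ stages, step size $h$ and real weights $a_{il},b_l$ computes

$$z_0=x_0,\qquad z_i=h\,f\Big(\sum_{l<i}a_{il}z_l\Big)\quad(1\le i\le s),\qquad \Phi(h)=\sum_{l=0}^sb_lz_l. \tag{2-2}$$

It has *order* $p$ for (2-1) if $\Phi(h)-x(h)=O(h^{p+1})$ as $h\to0$. Explicit Runge-Kutta methods are the networks with constant weights and $a_{i0}=b_0=1$.

We also allow weights that are functions of $h$. We call them *bounded* if they remain bounded as $h\to0$. The bound may depend on $p$ and on the equation in any way, so constant weights are always bounded.

## 2.2 Problems

Three facts stand in the way of a lower bound:

1. The number of order conditions grows exponentially with $p$, but $O(p^2)$ stages suffice to satisfy them. Comparing the numbers of conditions and weights therefore proves nothing.

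2. A network of order $p$ need not compute any Taylor coefficient. Its stages may mix terms of all orders. Only the final sum is constrained, and only up to $h^p$.

3. With unbounded weights, $p$ stages are enough. For $\delta>0$, put $\tilde c_0=x_0$ and
$$Q_k(t)=\sum_{j\le k}\tilde c_j\prod_{0\le i<j}(t-i\delta).$$
Let $(k+1)\tilde c_{k+1}$ be the divided difference of the values $f(Q_i(i\delta))$ at the nodes $i\delta$, $0\le i\le k$. Each coefficient costs one new evaluation. Since $Q_i(i\delta)=Q_k(i\delta)$ for $i\le k$, we are taking a divided difference of the polynomial $f\circ Q_k$. By induction, $\tilde c_k$ is a polynomial in $\delta$ with value $c_k$ at $\delta=0$. For $\delta=h^p$, the output $\sum_{k\le p}\tilde c_kh^k$ has order $p$.

The third fact shows that the boundedness hypothesis is necessary. Formulas with nearly coinciding nodes have been used for low orders, for example in [Ono89].

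# 3. EARLIER WORK ON THE COST OF HIGH ORDER

## 3.1 Taylor Series

The classical recurrences for $p$ Taylor coefficients use $O(p^2)$ products (see [Hair93]). In [Bren78], Brent and Kung apply Newton's iteration to power series, and [Bost07] develops this approach for systems. In fixed dimension, it needs only $O(p)$ nonscalar multiplications. However, it works with full matrices of power series, and its constant grows with the dimension.

In [Hoev02], van der Hoeven solves differential equations by relaxed multiplication, which uses the dyadic scheme of Fischer and Stockmeyer [Fisc74] and costs a logarithmic factor. Chapter 4 takes its ideas from these works. What we add there is their realization by Runge-Kutta stages.

## 3.2 Runge-Kutta Methods

For general smooth equations, Butcher's barriers [Butc65], [Butc85] give $s\ge p+3$ for $p\ge8$. Extrapolation of the midpoint rule attains even order $p$ with $p^2/4+1$ stages (see [Hair93]). The recent construction of He and Huang [He26] also has asymptotically $p^2/4$ stages.

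The closest work on our question is [Iser98]. There, Iserles, Ramaswami and Sofroniou show that quadratic equations impose fewer order conditions, and they design special methods for them. Lower bounds for general equations therefore do not carry over to this class.

## 3.3 Lower Bounds in Complexity Theory

Lemma (5.3) below is an instance of Pan's substitution method (see [Pan66], [Bürg97]). Summing a cost over a binary tree of time intervals is familiar from lower bounds for online multiplication in machine models (see [Pate74], [Clif11]). In those problems, the order in which inputs arrive and outputs leave is prescribed. No such order is prescribed for a network, and sections 5.3 and 5.4 deal with this difficulty.

The $n\log n$ bounds of Bürgisser and Lotz [Bürg04] for polynomial multiplication require a uniform bound on all constants, which we do not assume. The argument of chapter 6 follows the idea, known from [Nemi83], that in high dimension every new answer of an oracle can point in a new direction.

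# 4. DESIGN OF NETWORKS WITH O(p log p) STAGES

## 4.1 Extraction of Coefficients

Let $f$ have degree at most $d$, where $d\ge2$. Put $g=hf$ and $C_k=h^kc_k$, and write $[\tau^k]$ for the coefficient of $\tau^k$. Equation (2-1) becomes

$$(k+1)\,C_{k+1}=[\tau^k]\;g\Big(\sum_{j\ge0}C_j\tau^j\Big). \tag{4-1}$$

Call a vector *available* if it is a linear combination of the stages $z_1,z_2,\dots$ built so far, with rational coefficients independent of $f$, $x_0$ and $h$.

Suppose that $Z_1,\dots,Z_r$ are available. Then $g(x_0+Z_1\tau+\dots+Z_r\tau^r)$ is a polynomial in $\tau$ of degree at most $dr$. Its values at $\tau=0,1,\dots,dr$ are Runge-Kutta stages. By interpolation, these $dr+1$ stages make all its coefficients available.

## 4.2 Summary of the Design Algorithm

One stage gives $C_1=g(x_0)$. For each $m=1,2,4,\dots$ below $p$, we perform one round. It starts with $C_1,\dots,C_m$ available and produces the next $m'=\min(m,p-m)$ coefficients.

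1. Put $Y=\sum_{k\le m}C_k\tau^k$, and make the coefficients $r_k$ of $g(Y)$ available. Write $G=g'(Y)=\sum_jG_j\tau^j$; these matrices are never computed. Expanding (4-1) around $Y$, the terms of second and higher order are $O(\tau^{2m+2})$. Hence
$$(m+i)\,C_{m+i}=r_{m+i-1}+\sum_{j=1}^{i-1}G_{i-1-j}\,C_{m+j},\qquad1\le i\le m. \tag{4-2}$$

2. For $i=1,\dots,m'$, obtain $C_{m+i}$ from (4-2). After each $i<m'$, perform step 3.

3. Let $\ell$ be the largest power of two dividing $i$, so that $2\ell\le m$. Put
$$Y_\ell=\sum_{k<2\ell}C_k\tau^k,\qquad W=\sum_{j=1}^{\ell}C_{m+i-\ell+j}\,\tau^{j-1}.$$
Then
$$g(Y_\ell+\tau^{2\ell}W)-g(Y_\ell)\equiv\tau^{2\ell}\,GW\pmod{\tau^{4\ell}}. \tag{4-3}$$
Make the coefficients of the left side available. For $1\le k\le\ell$, the coefficient $[\tau^{\ell+k-2}]\,GW$ is the contribution of the indices $i-\ell<j\le i$ to the sum in (4-2) for $C_{m+i+k}$.

The output of the network is $x_0+C_1+\dots+C_p$.

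*Theorem* (4.1): For $d\ge2$ and $p\ge2$, there is an explicit Runge-Kutta method with rational weights and at most $\frac{3d}2p\log_2p+10dp$ stages that has order $p$ for every polynomial system of degree at most $d$. It makes all of $C_1,\dots,C_p$ available.

Proof:
Let $1\le j<i'\le m'$. The conditions $i-\ell<j\le i<i'\le i+\ell$ hold for exactly one $i$, namely the integer in $[j,i'-1]$ divisible by the highest power of two. Thus each term of (4-2) is accounted for once, before it is needed. The output is therefore the Taylor polynomial of degree $p$.

Step 1 costs $dm+1$ stages. In (4-3), the second term costs at most $2d\ell$ stages and is needed only once for each $\ell$. This gives at most $2dm$ stages per round. The first term costs at most $3d\ell$ stages, and each $\ell\le m/2$ occurs at most $m'/(2\ell)+1/2$ times. One round therefore costs at most

$$dm+1+2dm+3d\Big(\frac{m'}2\log_2m+\frac m2\Big)\le\frac{3d}2\,m'\log_2p+5dm.$$

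The numbers $m'$ sum to $p-1$, and the numbers $m$ sum to at most $2p-3$. Adding the first stage gives the claim. ❑

# 5. A LOWER BOUND FOR QUADRATIC SYSTEMS

We first translate a network into a space of triangular matrices. Then we show that such a space is expensive if it obeys the rule of integration by parts. A network need not obey this rule. We shall see, however, that many of its short segments do so after passing to a suitable quotient of a subspace.

## 5.1 The Test System

On $\mathbb C[t]$, let $T$ be multiplication by $t$, and let $J$ be integration from $0$ to $t$. Integration by parts gives

$$TJ-JT=J^2. \tag{5-1}$$

A *word* $w$ is a finite sequence of nonnegative integers. Its *level* $|w|$ is the sum of $j+1$ over its letters $j$. We write $jw$ for the word obtained by putting $j$ in front of $w$. Define $g_\emptyset=1$ and $g_{jw}=JT^jg_w$. Then $g_w$ is a nonzero multiple of $t^{|w|}$.

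Our test system has the variables $\xi_0,\dots,\xi_{p-1}$ and $y_w$ for $|w|\le p$:

$$\xi_0'=0,\qquad\xi_j'=j\,\xi_0\,\xi_{j-1}\quad(j\ge1),\qquad y_\emptyset'=0,\qquad y_{jw}'=\xi_j\,y_w. \tag{5-2}$$

Initially $\xi_0=y_\emptyset=1$, and all other variables vanish. The system is homogeneous quadratic of dimension $2^p+p$. Its solution is $\xi_j=t^j$, $y_w=g_w(t)$.

For a vector $e$ and a linear form $a$, let $e\otimes a$ be the operator $v\mapsto a(v)e$. Given operators $X_j$, put $X_\emptyset=I$ and $X_{jw}=X_jX_w$.

*Lemma* (5.1): Suppose that a network with $s$ stages and bounded weights has order $p$ for (5-2). Let $V=\mathbb C^{s+1}$ have the basis $e_0,\dots,e_s$, and put $n=\lfloor(p-1)/2\rfloor$. There are scalars $\lambda_{ij}$ and linear forms $a_i$, with $a_i(e_l)=0$ for $l\ge i$, such that the operators

$$X_j=\sum_{i=1}^s\lambda_{ij}\;e_i\otimes a_i,\qquad0\le j<p, \tag{5-3}$$

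have the following property. If $V_k=\operatorname{span}\{X_we_0:|w|\le k\}$, then $\pi(X_we_0)=g_w$, $|w|\le n$, defines a linear map $\pi:V_n\to\mathbb C[t]$.

Proof:
By induction on $i$, the $\xi_j$-component of $z_i$ is $h^j$ times a polynomial in the weights. The same holds for the argument of stage $i$, whose $\xi_j$-component we write as $\lambda_{ij}h^j$. Put $a_i(e_l)=a_{il}$ for $l<i$. The equation for $y_{jw}$ shows by induction that the $y_w$-components of $z_0,\dots,z_s$ form the vector $h^{|w|}X_we_0$.

Put $b(e_l)=b_l$. Order $p$ implies that $b(X_we_0)\to g_w(1)$ as $h\to0$, for $|w|\le p$. The left side is a polynomial in the weights. We replace the weights by their limits along a suitable sequence $h\to0$ and obtain

$$b(X_we_0)=g_w(1),\qquad|w|\le p. \tag{5-4}$$

Now suppose $\sum_{|w|\le n}\gamma_wX_we_0=0$, and put $g=\sum\gamma_wg_w$. For $j\le n$, we apply $bX_j$ to this relation. Since $2n+1\le p$, equation (5-4) gives $\int_0^1t^jg(t)\,dt=0$. As $\deg g\le n$, it follows that $g=0$. ❑

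In particular, $\pi(V_k)$ consists of all polynomials of degree at most $k$, for $k\le n$. Moreover,

$$\pi(X_jv)=JT^j\,\pi(v)\qquad\text{for }v\in V_k,\quad k+j+1\le n. \tag{5-5}$$

## 5.2 Causal Rank

In this section and the next, all spaces are complex and of finite dimension. A sequence of vectors and linear forms $(e_i,a_i)$, $1\le i\le R$, is *causal* if $a_i(e_l)=0$ for $l\ge i$. It *covers* a linear space $\mathcal X$ of operators if $\mathcal X$ lies in the span of the $e_i\otimes a_i$. The *causal rank* $\operatorname{cr}(\mathcal X)$ is the least length of a causal sequence covering $\mathcal X$, or $\infty$ if there is none.

For such a sequence on a space $V$, put $S_i=\operatorname{span}\{e_l:l\ge i\}$. Every $X\in\mathcal X$ satisfies

$$XV\subseteq S_1,\qquad XS_i\subseteq S_{i+1}. \tag{5-6}$$

A *subquotient* is a space $N=E/Z$, where $Z\subseteq E$ are invariant under $\mathcal X$. We write $\mathcal X|N$ for the space of induced operators.

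*Lemma* (5.2): For every subquotient $N$, we have $\operatorname{cr}(\mathcal X|N)\le\operatorname{cr}(\mathcal X)$.

Proof:
Any two chains of subspaces admit a common adapted basis. Hence there is a basis of $V$ such that $Z$, $E$ and every $S_i$ are spanned by basis vectors. Let $\Pi$ be the coordinate projection onto the basis vectors that lie in $E$ but not in $Z$.

Identify $N$ with $\Pi V$. An operator $X$ induces $\Pi X$, so the pairs $(\Pi e_i,\,a_i|_{\Pi V})$ cover $\mathcal X|N$. They are causal, because $\Pi e_l\in S_l\subseteq\ker a_i$ for $l\ge i$. ❑

*Lemma* (5.3): Let a causal sequence of length $R$ cover $\mathcal X$, and let $S=S_{m+1}$ for some $0\le m\le R$. Let $N'$ be a subquotient of $V/S$ and $N''$ a subquotient of $S$. Let $\mathcal X_0$ consist of the operators in $\mathcal X$ that induce zero on both. Then

$$R\ge\dim\mathcal X_0+\operatorname{cr}(\mathcal X|N')+\operatorname{cr}(\mathcal X|N''). \tag{5-7}$$

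Proof:
Choose linear forms $\lambda_i$ on $\mathcal X$ with $X=\sum\lambda_i(X)\,e_i\otimes a_i$. Their common kernel is zero. So there is a set $\mathcal I$ of $\dim\mathcal X_0$ indices whose forms restrict to a basis of the dual of $\mathcal X_0$. Let $\mathcal X_1$ be the common kernel of these forms in $\mathcal X$. Then $\mathcal X=\mathcal X_0\oplus\mathcal X_1$, and $\mathcal X_1$ induces the same operators as $\mathcal X$ on $N'$ and on $N''$.

For $i\le m$, the form $a_i$ vanishes on $S$. For $i>m$, the vector $e_i$ lies in $S$. Thus the pairs with $i\le m$, $i\notin\mathcal I$, cover $\mathcal X_1|(V/S)$, and those with $i>m$, $i\notin\mathcal I$, cover $\mathcal X_1|S$. Now apply lemma (5.2) to $\mathcal X_1$. ❑

## 5.3 The Cost of Integration by Parts

We now let $J$ and $T$ be any two operators that satisfy (5-1). The algebra defined by this relation is known as the Jordan plane. Put

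$$\Gamma(\rho)=\frac\rho4\log_2\rho-2\rho+2. \tag{5-8}$$

*Theorem* (5.4): Let $J,T$ be operators on a finite-dimensional complex space $N$ with $TJ-JT=J^2$. Suppose that $J^{\rho-3}\ne0$ for an integer $\rho\ge3$. Then $\mathcal X=\operatorname{span}\{JT^j:j\ge0\}$ has causal rank at least $\Gamma(\rho)$.

Proof:
We may assume that the causal rank is finite. Then $J$ is nilpotent by (5-6).

1) *Reduction to nilpotent $T$*: The relation gives $TJ^k-J^kT=kJ^{k+1}$. By induction, we obtain for all $k,m\ge0$ and $c\in\mathbb C$

$$k!\,J^{k+1}=\sum_{i=0}^k(-1)^{k-i}\binom ki\,T^iJT^{k-i}, \tag{5-9}$$

$$(T-c)^mJ=\sum_{k=0}^m\binom mk\,k!\,J^{k+1}(T-c)^{m-k}. \tag{5-10}$$

Taking $m$ large in (5-10), we see that $J$ preserves each generalized eigenspace of $T$. On one of them, $J^{\rho-3}\ne0$. By lemma (5.2), we may replace $N$ by this space. Subtracting the eigenvalue from $T$ changes neither the relation nor $\mathcal X$. So we assume that $T$ is nilpotent.

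2) *The dimension of $\mathcal X$*: Let $\mu$ be the least integer with $JT^\mu=0$. The operators $JT^j$, $j<\mu$, form a basis of $\mathcal X$. Indeed, a nontrivial linear combination of them is $JT^i$ times an invertible operator, for some $i<\mu$.

If $\mu\ge1$, multiply (5-9) on the left by $J$ and take $k=2\mu-1$. Every term on the right contains $JT^\mu$. Hence $J^{2\mu+1}=0$, which is also true for $\mu=0$. Therefore

$$\mu\ge\frac{\rho-3}2. \tag{5-11}$$

We prove the stronger inequality $\operatorname{cr}(\mathcal X)\ge\mu+\Gamma(\rho)$ by induction on $\rho$. For $\rho\le16$, it follows from $\Gamma(\rho)\le0$ and $\dim\mathcal X=\mu$.

3) *Splitting*: Let $\rho>16$, $\rho'=\lfloor\rho/2\rfloor$ and $\rho''=\lceil\rho/2\rceil$. Take a shortest causal sequence covering $\mathcal X$, and a vector $v$ with $J^{\rho-3}v\ne0$. Let $m$ be the largest index with $J^{\rho'-2}v\in S_m$, and put $S=S_{m+1}$. By (5-6),

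$$J^{\rho'-2}v\notin S,\qquad J^{\rho'-1}v\in S.$$

The space $S$ need not be invariant under $T$, so we form $S^+=\sum_jT^jS$. Since $S$ is invariant under $\mathcal X$, we have $JS^+\subseteq S\subseteq S^+$. Both $S^+$ and $JS^+$ are invariant under $J$ and $T$; for the latter, use $TJ=J(T+J)$. Put

$$N'=N/S^+,\qquad N''=JS^+.$$

We have $J^{\rho'-3}v\notin S^+$, because otherwise $J^{\rho'-2}v\in S$. Thus $J^{\rho'-3}\ne0$ on $N'$. Also $J^{\rho'}v\in N''$, so $J^{\rho''-3}\ne0$ on $N''$.

4) *Induction step*: Let $\mu',\mu''\le\mu$ be the values of $\mu$ for $N'$ and $N''$. The operators $JT^j$ with $\max(\mu',\mu'')\le j<\mu$ are independent and induce zero on both spaces. Lemma (5.3) and the induction hypothesis give

$$\begin{aligned}\operatorname{cr}(\mathcal X)&\ge\mu-\max(\mu',\mu'')+\mu'+\Gamma(\rho')+\mu''+\Gamma(\rho'')\\&=\mu+\min(\mu',\mu'')+\Gamma(\rho')+\Gamma(\rho'').\end{aligned}$$

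By (5-11), $\min(\mu',\mu'')\ge(\rho-7)/4$. By convexity,

$$\Gamma(\rho')+\Gamma(\rho'')\ge2\,\Gamma(\rho/2)=\Gamma(\rho)-\frac\rho4+2.$$

Together, these inequalities give $\operatorname{cr}(\mathcal X)\ge\mu+\Gamma(\rho)$. ❑

A network supplies analogues $X_j$ of the products $JT^j$, but no analogue of $T$ itself. For the products, (5-1) implies

$$X_{i+1}X_u=X_iX_{u+1}+X_iX_0X_u. \tag{5-12}$$

The next lemma recovers $T$ from finitely many of these relations.

*Lemma* (5.5): Let $X_0,\dots,X_{3L+1}$ be operators on a space $Q$ of dimension at most $L$. Suppose that (5-12) holds for $0\le i,u\le3L$, and that $X_0^{\ell-1}\ne0$ for some $\ell\ge3$. Then $\operatorname{span}\{X_0,\dots,X_L\}$ has causal rank at least $\Gamma(\ell)$.

Proof:
The spaces $A_j=\sum_{i\le j}X_iQ$ increase with $j$, and the spaces $B_j=\bigcap_{i\le j}\ker X_i$ decrease. Each sequence changes at most $L$ times. So there is a $j$ with $L\le j\le3L$, $A_j=A_{j+1}$ and $B_j=B_{j+1}$. Put $A=A_j$ and $B=A\cap B_j$. Both are invariant under $X_0,\dots,X_{j+1}$.

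For each $v\in A$, there is a $v^*\in A$ with

$$X_iv^*=X_{i+1}v,\qquad0\le i\le j. \tag{5-13}$$

Indeed, if $v=\sum_{u\le j}X_uq_u$, then (5-12) allows us to take $v^*=\sum_u(X_{u+1}+X_0X_u)q_u$. Equations (5-13) determine $v^*$ modulo $B$. If $v\in B$, their right sides vanish because $B_j=B_{j+1}$, and so $v^*\in B$. Hence $v\mapsto v^*$ induces a linear operator $T$ on $N=A/B$.

Let $J$ be the operator induced by $X_0$. By (5-13), $X_i$ induces $JT^i$ for $i\le j+1$. For $v\in A$, we may take $(X_0v)^*=X_1v+X_0^2v$, which gives $TJ=JT+J^2$.

If $X_0^{\ell-1}q\ne0$, then $X_0q\in A$ and $X_0^{\ell-3}(X_0q)\notin B$. Thus $J^{\ell-3}\ne0$. Finally, $\dim N\le L$, so the operators $JT^i$ with $i\le L$ span all $JT^i$. Theorem (5.4) and lemma (5.2) complete the proof. ❑

## 5.4 Progress within a Segment of the Network

We return to the situation of lemma (5.1). Besides the spaces $V_k$, which are ordered by level, we use the spaces

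$$V^i=\operatorname{span}\{e_l:l\ge i\},$$

which are ordered by stage. They satisfy $V^0=V$, $V^i=0$ for $i>s$, and $X_jV^i\subseteq V^{i+1}$. For $0\le k\le n$, put

$$U(i,k)=\pi(V^i\cap V_k).$$

These spaces of polynomials decrease with $i$ and increase with $k$.

Fix an integer $L\ge1$, put $H=6L+3$ and $n_1=n-H$, and assume $n_1\ge1$. For $1\le m\le n_1$, define

$$\kappa_m(i)=\min\big(\{k<n_1:\dim U(i,k)\ge m\}\cup\{n_1\}\big). \tag{5-14}$$

This function is nondecreasing in $i$. It starts at $\kappa_m(0)=m-1$ and equals $n_1$ for $i>s$.

We divide the stages into *segments* starting at $\alpha=0,L,2L,\dots$, where $\alpha\le s$. The *progress* of a segment is $\ell_m(\alpha)=\kappa_m(\alpha+L)-\kappa_m(\alpha)$. For every $m$,

$$\sum_\alpha\ell_m(\alpha)=n_1-m+1. \tag{5-15}$$

For a fixed segment, define

$$E_k=(V^\alpha\cap V_k)+V^{\alpha+L},\qquad Z_k=(V^\alpha\cap V_k\cap\ker\pi)+V^{\alpha+L}.$$

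We call a level $k<n_1$ *stable* for the segment if $E_k=E_{k+H}$ and $Z_k=Z_{k+H}$. Both sequences increase and lie between $V^{\alpha+L}$ and $V^\alpha$, so each changes at most $L$ times. Hence at most $2LH$ levels are unstable for a given segment.

*Lemma* (5.6): Let $\ell=\ell_m(\alpha)$ and $k=\kappa_m(\alpha)$. Then $\ell\le L$. If $\ell\ge3$ and $k$ is stable for the segment, then $\Gamma(\ell)\le L$.

Proof:
Assume $\ell\ge1$. Then $k+\ell-1<n_1$, and (5-14) gives

$$\dim U(\alpha+L,\,k+\ell-1)<m\le\dim U(\alpha,k).$$

Integration is injective on polynomials. By (5-5), there is therefore a $v\in V^\alpha\cap V_k$ with

$$\pi(X_0^{\ell-1}v)\notin U(\alpha+L,\,k+\ell-1). \tag{5-16}$$

We claim that $X_0^{\ell-1}v\notin Z_k$. Otherwise, $X_0^{\ell-1}v-z\in V^{\alpha+L}$ for some $z\in V_k\cap\ker\pi$. This difference also lies in $V_{k+\ell-1}$, and applying $\pi$ contradicts (5-16). In particular $X_0^{\ell-1}v\notin V^{\alpha+L}$. Since this vector lies in $V^{\alpha+\ell-1}$, we obtain $\ell\le L$.

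Now let $k$ be stable and $\ell\ge3$. For $j<H$, we have $X_jE_k\subseteq E_{k+H}=E_k$. By (5-5), also $X_jZ_k\subseteq Z_{k+H}=Z_k$. So these operators act on $Q=E_k/Z_k$. This space has dimension at most $L$, and $X_0^{\ell-1}\ne0$ on it.

For $i,u\le3L$, the three words in (5-12) have level $i+u+3\le H$. The relation holds for the operators $JT^j$ on polynomials. By (5-5), the difference of its two sides therefore maps $V^\alpha\cap V_k$ into $V^\alpha\cap V_{k+H}\cap\ker\pi\subseteq Z_k$. Thus (5-12) holds on $Q$, and lemma (5.5) applies.

On $V^\alpha/V^{\alpha+L}$, only the terms with $\alpha<i<\alpha+L$ contribute to (5-3). They form a causal sequence of length less than $L$. By lemma (5.2), the span of $X_0,\dots,X_L$ has causal rank at most $L$ on $Q$. Hence $\Gamma(\ell)\le L$. ❑

## 5.5 The Size of the Network

At a stable level, $L$ stages yield progress at most about $4L/\log_2L$. It remains to choose $m$ so that nearly all progress is made at stable levels.

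*Theorem* (5.7): Every network (2-2) with bounded weights that has order $p$ for the quadratic system (5-2) has at least $(1/24-o(1))\,p\log_2p$ stages. The term $o(1)$ depends only on $p$.

Proof:
Let $p$ be large. We may assume $s\le n\log_2n$, since otherwise the claim holds. Put

$$L=\Big\lfloor\frac{n^{1/3}}{(\log_2n)^2}\Big\rfloor,\qquad D=L\,(\log_2n)^2,\qquad m_0=\Big\lfloor\frac n{\log_2n}\Big\rfloor.$$

Let $\delta_k=\dim V_k-\dim V_{k-1}$, where $V_{-1}=0$. Call a level $k$ *heavy* if $\delta_k>D$. Since $\sum_k\delta_k\le s+1$, at most $(s+1)/D$ levels are heavy.

For $1\le m\le m_0$, we sort the segments with positive progress into three classes according to their starting level $k=\kappa_m(\alpha)<n_1$.

1) *Heavy levels*: Since $\kappa_m$ is nondecreasing, different segments with positive progress have different starting levels. By lemma (5.6), the total progress of this class is at most $L(s+1)/D=o(n)$, for every $m$.

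2) *Unstable levels that are not heavy*: Fix $\alpha$ and $k<n_1$. The equation $\kappa_m(\alpha)=k$ means that

$$\dim U(\alpha,k-1)<m\le\dim U(\alpha,k),$$

where $U(\alpha,-1)=0$. The two dimensions differ by at most $\delta_k$. So a level that is not heavy occurs for at most $D$ values of $m$.

Each segment therefore belongs to this class for at most $2LHD$ values of $m$. There are at most $s/L+1$ segments, each with progress at most $L$. By averaging, there is an $m\le m_0$ for which the total progress of this class is at most

$$\frac{(s+L)\cdot2LHD}{m_0}=O\big(L^3(\log n)^4\big)=o(n).$$

We fix this $m$.

3) *Remaining levels*: These are stable. By lemma (5.6), the progress $\ell$ of each such segment satisfies $\ell\le2$ or $\Gamma(\ell)\le L$. In both cases, (5-8) gives $\ell\le(4+o(1))\,L/\log_2L$.

By (5-15), the total progress is $(1-o(1))\,n$. Consequently,

$$(1-o(1))\,n\le\Big(\frac sL+1\Big)\,(4+o(1))\,\frac L{\log_2L}.$$

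Since $\log_2L=(1/3-o(1))\log_2n$, we obtain $s\ge(1/12-o(1))\,n\log_2n$. With $n=\lfloor(p-1)/2\rfloor$, this is the claim. ❑

Theorems (4.1) and (5.7) prove (1-1). Two extensions follow directly.

First, the bound holds for any network with bounded weights that has order $p$ for all quadratic systems of dimension at most $2p+1$. Indeed, for each word $w$, the variables $\xi_j$ and the variables $y_v$ with $v$ a suffix of $w$ form a closed subsystem of (5-2) of at most this dimension.

Secondly, suppose that we also allow stages $hf'(u)v$ and $hf''(u,v)$, where $u,v$ are linear combinations of earlier results. For homogeneous quadratic $f$, both equal $\frac h2\big(f(u+v)-f(u-v)\big)$, and higher derivatives vanish. Explicit multiderivative methods therefore obey the lower bound with $1/48$ in place of $1/24$, if each such evaluation is counted.

# 6. APPLICATION TO THE COMPUTATION OF TAYLOR COEFFICIENTS

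The preprocessing layer of [Cozz95] delivers exact Taylor data. For this task, we can drop all restrictions on the architecture and on the weights. Consider an algorithm that knows $x_0$ and obtains information about $f$ only by evaluating it. The algorithm may choose its points adaptively, use random numbers, and apply arbitrary measurable operations to the answers.

*Theorem* (6.1): Let $K\ge256$. There are an initial value and a probability distribution on quadratic systems of a dimension at most $K\log_2K$ with the following property. Any such algorithm that uses at most $\frac14K\log_2K-2K$ evaluations returns the exact Taylor coefficient $c_K$ with probability zero.

Proof:
Put $n=\lceil\frac12K\log_2K\rceil$. Let $M_0,\dots,M_{K-1}$ be real $n\times n$ matrices with independent standard Gaussian entries. We take $\xi_0,\dots,\xi_{K-1}$ as in (5-2), and add

$$y'=\sum_j\xi_jM_jy,\qquad y(0)=y_0\ne0. \tag{6-1}$$

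Let $\varepsilon_0,\dots,\varepsilon_{K-1}$ be the standard basis of $\mathbb R^K$. Define $M$ on the tensor product $\mathbb R^K\otimes\mathbb R^n$ by $M(\varepsilon_j\otimes v)=M_jv$. An evaluation at $(\lambda,v)$ reveals only $M(\lambda\otimes v)$. The Taylor coefficients $y_k$ of $y$ satisfy

$$k\,y_k=Mq_k,\qquad q_k=\sum_{j<k}\varepsilon_j\otimes y_{k-1-j},\qquad1\le k\le K. \tag{6-2}$$

Fix the random numbers of the algorithm. We discard every query whose tensor lies in the span of earlier tensors, since its answer is already known. For any other tensor, the answer has a density on $\mathbb R^n$ conditionally on all earlier answers. This holds because $M$ remains standard Gaussian on the orthogonal complement of the earlier tensors.

Let $\lambda_i\otimes v_i$, $1\le i\le s$, be the remaining queries, and let $W$ be their span. Denote the answers by $z_i$, and put $z_0=y_0$. Since $n>2s+K$, almost surely

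$$z_i\notin\operatorname{span}\{z_0,\dots,z_{i-1},v_1,\dots,v_i\},\qquad1\le i\le s. \tag{6-3}$$

1) *Some $q_k$ lies outside $W$*: Suppose, to the contrary, that $q_k=\sum_i\gamma_{ki}\,\lambda_i\otimes v_i$ for all $k\le K$. With $y_r=0$ for $r<0$, this gives

$$k\,y_k=\sum_i\gamma_{ki}z_i,\qquad y_{k-1-j}=\sum_i\gamma_{ki}\lambda_{ij}v_i. \tag{6-4}$$

By (6-3), there are linear forms $\varphi_0,\dots,\varphi_s$, dual to $z_0,\dots,z_s$, with $\varphi_l(v_i)=0$ for $l\ge i$. They are obtained by selecting a basis greedily from the list $z_0,v_1,z_1,v_2,z_2,\dots$.

Let $V$ be their complex span. For $\varphi\in V$, put

$$X_j\varphi=\sum_{i=1}^s\lambda_{ij}\,\varphi(v_i)\,\varphi_i,\qquad\pi(\varphi)=\sum_{k=0}^K\varphi(y_k)\,t^k\in\mathbb C[t]/(t^{K+1}).$$

The span of $X_0,\dots,X_{K-1}$ has causal rank at most $s$. Equations (6-4) show that $\pi X_j=JT^j\pi$ and $\pi(\varphi_0)=1$. Hence $\pi$ is onto, and $X_j$ induces $JT^j$ on the quotient $\mathbb C[t]/(t^{K+1})$. On this quotient, $JT^j=0$ for $j\ge K$, and $J^{K-3}\ne0$. Lemma (5.2) and theorem (5.4) give $s\ge\Gamma(K)$, contrary to the assumption.

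2) *The output is almost surely wrong*: After the algorithm has stopped, we ask the further queries $q_1,\dots,q_K$ in order. By (6-2), each is determined by the preceding answers.

Let $q_k$ be the first one outside $W$. Then $y_k$ has a conditional density, so almost surely it lies outside the span of $v_1,\dots,v_s,y_0,\dots,y_{k-1}$. If $k<K$, the term $\varepsilon_0\otimes y_k$ then puts $q_{k+1}$ outside the span of all earlier tensors. By induction, $y_K$ has a density conditionally on all preceding answers. These answers determine the output of the algorithm, which therefore contains the correct $y_K$ with probability zero. ❑

Theorem (4.1) with $h=1$ computes $c_1,\dots,c_K$ for every quadratic system with at most $3K\log_2K+20K$ evaluations. The bound of theorem (6.1) is therefore sharp up to a constant factor.

# 7. CONCLUSIONS

For polynomial differential equations of fixed degree $d\ge2$ and unrestricted dimension, matching $p$ derivatives takes $\Theta(p\log p)$ stages. This holds for explicit Runge-Kutta methods and for all networks (2-2) with bounded weights. The logarithmic factor appears as soon as we pass from linear to quadratic equations, and higher fixed degrees change only the constant. This supports the advice of [Cozz95] against a further reduction to quadratic form, since that reduction cannot improve the worst-case rate of growth.

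The bounds are asymptotic, and they do not decide the best stage count at the orders used in practice. We make no claim about the numerical stability of the methods of chapter 4. The lower bounds use systems whose dimension grows with the order. They do not apply to a fixed small system such as the Lorenz equations, or to circuits that work directly with the coefficients of $f$. The leading constant, which lies between $1/24$ and $3$ for quadratic equations, and the exact dependence on $d$ remain open.
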